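# TOWARDS VALID COVERAGE UNDER IRREVERSIBLE DELETION: WHEN CALIBRATION DATA CHOOSE THEIR OWN SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal Prediction (CP) with a fixed calibration memory must discard samples as new classes arrive, and budget-aware methods decide how many to discard by inspecting those same samples. However, the guarantee of CP assumes a calibration size that does not depend on the data, and existing remedies cost at least order $m^{-1/2}$ in coverage at $m$ samples per class. We ask how much coverage is lost when an arbitrary allocator chooses *how many* samples to delete and chance chooses *which*. The answer is of order $m^{-3/4}$. Specifically, we prove three results: (1) a ***finite-sample bound*** for every allocator, over any number of rounds and with no logarithmic factor; (2) a ***matching lower bound*** for every root-$n$ accurate way of computing a threshold; and (3) the ***exact constant*** when many classes share a small deletion, expressed through Chernoff's distribution. These results yield **DARC**, a **D**eletion-**A**ware **R**ank **C**orrection that restores coverage by moving the threshold $O(n^{1/4})$ ranks among $n$ retained samples.

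## 1 INTRODUCTION

In Class-Incremental Learning (CIL), a bounded memory is shared by more and more classes (Rebuffi et al., 2017). When that memory holds calibration data for class-wise CP (Vovk et al., 2005), each new task forces deletions that cannot be undone. BACA (Anonymous, 2026) uses these deletions to improve stability. It estimates how sensitive each class is to its calibration size, and retains more samples for the sensitive classes.

These estimates are computed from the calibration samples themselves. The retained size therefore depends on the retained scores, and the exchangeability argument behind CP no longer applies. BACA reports coverage empirically, and its theory concerns stability. This leaves two questions: *(i)* how much coverage can a data-dependent allocation lose, and *(ii)* what is the smallest correction that restores it?

Conditional coverage fluctuates by order $m^{-1/2}$, so one might expect an adaptive allocator to lose that much. It cannot. Under random deletion the leading fluctuation is a martingale, and no stopping rule changes its mean. What the allocator can exploit is the spacing of the scores. Deletion moves the threshold across about $\sqrt m$ gaps of length about $1/m$. Their total length deviates from its mean by about $m^{-3/4}$, and the allocator sees the gaps in advance. Our contributions make this picture exact:

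- **A Sharp Rate.** The worst-case coverage loss has order $(\alpha(1-\alpha))^{1/4}m^{-3/4}$. No accurate threshold rule avoids it.
- **An Exact Constant.** For many classes under a fixed budget, we solve the allocator's problem asymptotically when a small fraction of the samples is deleted.
- **An Optimal Correction.** DARC has finite-sample coverage under every allocator. Its excess coverage has the smallest possible order, and it preserves the leading term of the disagreement law on which BACA is built.

## 2 RELATED WORK

**Calibration allocation.** Anonymous (2026) introduced the irreversible calibration memory studied here. That work shows that two independent calibrations of size $n$ disagree on class $c$ with probability $D_c(n)\sim a_c/\sqrt n$, and derives the allocation proportional to $a_c^{2/3}$. Papamichalis et al. (2026) study exact agreement between calibrations, and show that selecting among several of them loses coverage of order $n^{-1/2}$.

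**Data-dependent sample sizes.** The closest guarantee is that of Scharfstein & Kuchibhotla (2026), who obtain coverage at arbitrary random sizes by raising the level by $n^{-1/2}$ times a logarithmic factor. Hultberg et al. (2026) prove that $\sqrt{\log\log n/n}$ is the optimal correction for a simultaneous high-probability guarantee. Bounds for selecting among conformal sets (Yang & Kuchibhotla, 2025) and reverse-martingale bounds for empirical distributions (Manole & Ramdas, 2023) also operate at scale $n^{-1/2}$. These methods protect against more than random deletion allows, which is why a polynomially smaller correction is possible here. Shin et al. (2019) study the related bias of means under adaptive collection.

**Sample quantiles.** The exponent $3/4$ is that of the remainder in the linearization of a quantile (Bahadur, 1966; Kiefer, 1967). This suggests our upper bound up to logarithms. However, at a fixed size that remainder has mean $O(1/n)$, and the classical results do not say whether it can be turned into bias. Our proofs adapt the queueing argument of Kingman (1962), the Ramsey reduction to order-based algorithms (as in Alon et al., 2019), and the concave-majorant solution of optimal stopping (Dynkin & Yushkevich, 1969).

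## 3 PRELIMINARIES & PROBLEM SETUP

**Class-wise calibration.** Each class arrives with a pool of i.i.d. examples, independent of the other pools and of the models. The models, and hence the scores, may change between tasks. We condition on the models and fix a class and an evaluation task. Let $N$ be the pool size and $F$ the CDF of the class's score at that task. With $n$ samples retained, the threshold $\hat q_n$ is the $k_n$-th smallest score, where, as in BACA,

$$k_n=\min\{n,\lceil (n+1)(1-\alpha)\rceil\}.$$

Throughout,

$$p=1-\alpha,\qquad v=\alpha(1-\alpha),\qquad u_n=(vn)^{1/4},\qquad \varepsilon_n=u_n/n=v^{1/4}n^{-3/4}.$$

**Problem setup: adaptive sizes and random deletion.** An *allocator* acts in any number of rounds. In each round it may inspect all pools, all models and all earlier deletions. It may randomize, and it may know $F$. It then chooses how many samples each class loses, and these are drawn uniformly from the samples the class still holds. BACA leaves the choice of samples unspecified. With random retention, which its baseline uses, it is such an allocator.

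Equivalently, the class is deleted in a hidden uniformly random order. Let $\mathcal F_N$ contain everything except this order and the test example, and let $\mathcal F_n$ also reveal the first $N-n$ deletions. The retained size $\tau\ge1$ satisfies $\{\tau\ge n\}\in\mathcal F_n$, so it is a stopping time as $n$ decreases. We call any such $\tau$ a *deletion rule*. Its coverage for an independent test example of the class is

$$\mathrm{Cov}(\tau)=\mathbb E\,F(\hat q_\tau).$$

## 4 THEORETICAL ANALYSIS OF COVERAGE UNDER DELETION

We first bound the coverage that any allocator can lose. We then show that the bound is unavoidable, find its constant in a many-class regime, and identify the assumptions responsible for it. All proofs are in Appendix A.

**Finite-sample coverage.** The first bound uses a minimum quota, such as BACA's $m_{\min}$. The second uses the sizes actually chosen.

**Theorem 1** (Three-quarters law)**.** *Let $F$ be continuous and let $\tau$ be a deletion rule.*

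*(a) If $\tau\ge m$ always, then*

$$-2\varepsilon_m-\frac2m\;\le\;\mathrm{Cov}(\tau)-(1-\alpha)\;\le\;2\varepsilon_m+\frac6m. \tag{1}$$

*(b) If $v\tau\ge40$ always, then*

$$|\mathrm{Cov}(\tau)-(1-\alpha)|\le 20\,v^{1/4}\,\mathbb E[\tau^{-3/4}]. \tag{2}$$

*Both lower bounds on coverage hold for arbitrary $F$.*

Neither the pool size nor the number of rounds or classes appears. Part (b) has the form of the stopping-time inequalities of Burkholder & Gundy (1970). An allocator may search over arbitrarily many scales without incurring an iterated logarithm.

**Limits of all threshold rules.** A *calibrator* is any measurable, possibly randomized, map from the multiset of $n$ retained scores to a threshold $T_n$. Its coverage is defined as before. Call it *$\beta$-accurate at size $N$* if $\mathbb E|F(T_N)-p|\le\beta\sqrt{v/N}$ for every continuous $F$. The conformal threshold is $1$-accurate for large $N$. Some such condition is needed, since a coin flip between the thresholds $\pm\infty$ can have exact coverage.

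**Theorem 2** (Universal lower bound)**.** *Fix $\alpha\in(0,1)$ and $\beta\ge1$, and let $m=\lfloor N/(1+64\beta^2)\rfloor$. Let $N\ge N_0(\alpha,\beta)$, and consider two classes with pools of size $N$ and a total budget of exactly $N+m$. For every calibrator that is $\beta$-accurate at size $N$, there are a common continuous score law $F$ and a one-round allocator with sizes in $\{m,N\}$ such that each class has*

$$\mathrm{Cov}(\tau)\le\frac{\mathrm{Cov}(m)+\mathrm{Cov}(N)}2-\frac{\sqrt\beta}{12}\,\varepsilon_N. \tag{3}$$

*For the conformal threshold and $\beta=1$, every continuous $F$ admits such an allocator with $\mathrm{Cov}(\tau)\le1-\alpha-\varepsilon_N/12$.*

Thus one allocation decision attains the order in Theorem 1, and smoothing, interpolating or randomizing the quantile cannot remove the loss. An accurate calibrator that is valid under every allocator must overcover by order $N^{-3/4}$ at one of two fixed sizes.

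**The worst allocation of a fixed budget.** Consider $C$ classes with continuous score laws and pools of size $N$, calibrated by the conformal threshold. The budget is $C(N-r)$ and the minimum quota is $N-b$, so classes lose $r$ samples on average and at most $b$ each. Let $\mathcal L$ be the supremum, over all allocators, of $1-\alpha$ minus the class-averaged coverage.

Let $W$ be a standard two-sided Brownian motion. The variable $Z=\arg\max_x\{W(x)-x^2\}$ has Chernoff's distribution (Chernoff, 1964), and $\mathbb EZ^2\approx0.26356$ (Groeneboom & Wellner, 2001).

**Theorem 3** (Exact worst-case loss)**.** *Fix $\alpha\in(0,1)$. If $C$, $r$, $b/r$ and $N/b$ all tend to infinity, then*

$$\mathcal L=(\kappa+o(1))\,\frac{(\alpha(1-\alpha)\,r)^{1/4}}{N},\qquad \kappa=4\left(\tfrac23\,\mathbb EZ^2\right)^{3/4}\approx1.086. \tag{4}$$

The loss therefore grows as the fourth root of the number of deletions. The Brownian motion describes the gaps between scores, and the parabola comes from the Lagrange multiplier of the budget. The worst allocator deletes from a class one sample at a time, until the threshold reaches a vertex of a concave majorant.

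**The role of the assumptions.** The improvement over $m^{-1/2}$ requires both hidden deletions and independent data.

**Proposition 4** (Return of the square-root rate)**.** *Fix $\alpha$, let $N=2m$, and restrict the size to $\{m,N\}$. Conformal coverage can equal $1-\alpha-(1+o(1))\sqrt{v/(4\pi m)}$ in either of two cases:*

*(a) the data are i.i.d., but the allocator sees the deletion order;*

*(b) the order is hidden, but the pool and test scores are only exchangeable.*

Hence shuffling a class once and truncating the list is covered by Theorem 1 only if the allocator ignores positions in the list. Moreover, no argument based on exchangeability alone can prove that theorem.

## 5 DARC: DELETION-AWARE RANK CORRECTION

DARC turns the two parts of Theorem 1 into corrected ranks. It places no condition on how calibration demand is estimated.

**Algorithm 1** Deletion-Aware Rank Correction, at each task

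1. Obtain the class sizes from any allocator.
2. Delete the required samples uniformly, using fresh randomness.
3. For a class with $n$ retained samples, compute one of the following ranks, with the variant fixed in advance:

$$k_n^{\mathrm{quota}}=\lceil n(p+2\varepsilon_m+2/m)\rceil\quad\text{under a minimum quota }m,\qquad k_n^{\mathrm{free}}=\lceil np+36u_n\rceil. \tag{5}$$

4. Return the score of that rank, or $+\infty$ if the rank exceeds $n$.

**Theorem 5** (Validity and stability of DARC)**.** *Let $\alpha\le1/2$. For every score law, pool size and allocator, both variants cover each class at each task with probability at least $1-\alpha$. At a fixed size $n$ and for continuous $F$, the quota-free variant has coverage $1-\alpha+O(n^{-3/4})$. Let $H$ be the CDF of the class's score over deployment inputs. If $H\circ F^{-1}$ is Lipschitz near $p$, this variant changes the disagreement $D_c(n)$ by $O(n^{-3/4})$.*

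By Theorem 2, this excess coverage has optimal order. The coefficients $a_c$, and with them BACA's oracle allocation, are unchanged.

The constants are not optimized. At $\alpha=0.1$, the quota variant raises the level by $0.82$ percentage points for $m=10^3$ and by $0.13$ for $m=10^4$, but it is vacuous for $m\le40$. The quota-free variant is mainly of theoretical interest.

## 6 CONCLUSION AND FUTURE WORK

Letting calibration data choose their own size costs order $m^{-3/4}$ in coverage when the deletions are random, and a fourth-root rank correction repairs the loss at optimal order. Our results are theoretical and worst-case. They do not assert that BACA itself attains the lower bounds. Open directions include the exact constant when a fixed fraction of each class is deleted, and corrections tight enough for a few dozen samples per class.

## A PROOFS

Write the pool scores as $F^{-1}(U_i)$, with $U_i$ i.i.d. uniform and included in $\mathcal F_N$. Let $U_{n:k}$ be the $k$-th smallest of the $n$ retained values, with $U_{n:0}=0$ and $U_{n:n+1}=1$. Put $Q_n=U_{n:k_n}$. Then $\mathrm{Cov}(\tau)\ge\mathbb EQ_\tau$, with equality for continuous $F$.

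Let $G_n$ be the empirical CDF of the retained values, and set $G_\infty(x)=x$ on $[0,1]$. Since each deletion is uniform, $G_n(x)$ is an $\mathcal F_n$-martingale as $n$ decreases. In particular, $A_n=G_n(p)-p$ satisfies $\mathbb EA_\tau=0$.

### A.1 A Queueing Bound for Random Deletion

**Lemma 1.** *Let $x_1,\dots,x_n$ be a uniformly random ordering of $n$ fixed reals, with $\mathbb Ex_1=-\delta<0$. Then*

$$\mathbb E\max_{0\le k\le n}\sum_{i\le k}x_i\le\frac{\mathrm{Var}(x_1)}{2\delta}.$$

*Proof.* Extend the sequence periodically and put $V_i=\max_{k\ge0}\sum_{l=0}^{k-1}x_{i-l}$. A full period has negative sum, so the maximum is attained at some $k<n$. Each $V_i$ therefore has the law of the maximum in the statement, and $V_{n-1}$ is a nondecreasing function of $x_1,\dots,x_{n-1}$. Swapping two of the fixed reals shows that $\mathbb E[V_{n-1}\mid x_n]$ is nonincreasing in $x_n$. Hence $\mathbb E[V_{n-1}x_n]\le-\delta\,\mathbb EV_n$.

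We have $V_n=(V_{n-1}+x_n)^+$. With $I=(V_{n-1}+x_n)^-$, this gives $V_n-I=V_{n-1}+x_n$ and $V_nI=0$. Taking expectations yields $\mathbb EI=\delta$. Squaring first yields

$$\delta^2\le\mathbb EI^2=2\,\mathbb E[V_{n-1}x_n]+\mathbb Ex_n^2\le-2\delta\,\mathbb EV_n+\mathrm{Var}(x_1)+\delta^2.\qquad\square$$

**Lemma 2.** *Let $n\le N$ and $n'\in\{n+1,\dots,N\}\cup\{\infty\}$. Let $z\in[0,1]$ be $\mathcal F_N$-measurable, and deterministic if $n'=\infty$. Put $L_l(x)=G_l(x)-G_l(z)$. For $e\in\{\pm1\}$ and $0\le\lambda'<\lambda$, define*

$$\xi_l=\sup_{x\in[0,1]}\Big\{e\big(L_{n'}(x)-L_l(x)\big)+\lambda'|L_{n'}(x)|-\lambda|L_l(x)|\Big\}\ge0.$$

*Then every deletion rule satisfies*

$$\mathbb E\big[\mathbb I\{\tau<n'\}\,\xi_{\tau\vee n}\big]\le\Pr(\tau<n')\,\frac{1+\lambda^2}{\lambda-\lambda'}\Big(\frac1n-\frac1{n'}\Big).$$

*Proof.* The expression in braces equals $a|L_{n'}(x)|-d|L_l(x)|$, where $(a,d)=(\lambda'+e,\lambda+e)$ for $x\ge z$ and $(a,d)=(\lambda'-e,\lambda-e)$ for $x<z$. Here $|L_l(x)|$ is the empirical mass of an interval, hence a martingale. Thus $\xi_l$ is a submartingale as $l$ decreases from $n'\wedge N$. Optional stopping lets us replace $\tau\vee n$ by $n$.

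Suppose $n'<\infty$ and condition on $\mathcal F_{n'}$, which contains $\{\tau<n'\}$. Fix a side of $z$. List the $n'$ points, beginning with those on that side in order of distance from $z$, and put

$$x_i=\frac a{n'}-\frac dn\,\mathbb I\{\text{point }i\text{ is retained at size }n\}.$$

The supremum on this side is at most the largest partial sum of the $x_i$. These form a uniformly random ordering with mean $-(\lambda-\lambda')/n'$ and variance $(d^2/n')(1/n-1/n')$. Apply Lemma 1 and add the two sides, using $(\lambda+1)^2+(\lambda-1)^2=2(1+\lambda^2)$.

For $n'=\infty$, regard the $n$ retained values as the first terms of an infinite i.i.d. sequence. Let $n'\to\infty$ in the bound on $\mathbb E\xi_n$ just proved, using the Glivenko–Cantelli theorem and bounded convergence. $\square$

### A.2 Finite-Sample Coverage

We prove Theorem 1. For later use, allow any ranks $k_n\in[np,n]$ and put $g_n=k_n/n-p\ge0$. The conformal ranks have $g_n\le2/n$. With $z=p$,

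$$L_\infty(Q_\tau)=Q_\tau-p,\qquad L_\tau(Q_\tau)=g_\tau-A_\tau.$$

**Part (a).** Take $n'=\infty$, $n=m$ and $\lambda'=0$ in Lemma 2. For each sign $e$,

$$e(Q_\tau-p-g_\tau+A_\tau)\le\lambda(g_\tau+|A_\tau|)+\xi_\tau,\qquad \mathbb E\xi_\tau\le\frac{\lambda+\lambda^{-1}}m. \tag{6}$$

Also $\mathbb E|A_\tau|\le\mathbb E|A_m|\le\sqrt{v/m}=u_m^2/m$. Choosing $\lambda=1/\max\{1,u_m\}$ gives

$$|\mathbb EQ_\tau-p-\mathbb Eg_\tau|\le\mathbb Eg_\tau+\frac{2u_m+2}m, \tag{7}$$

which implies Eq. (1). This argument also permits $p=1$.

**Part (b).** We show that if $u_\tau\ge5/2$ always, then

$$|\mathbb EQ_\tau-p-\mathbb Eg_\tau|\le\tfrac12\mathbb Eg_\tau+18\,\mathbb E\varepsilon_\tau. \tag{8}$$

This implies Eq. (2), since $(5/2)^4<40$ and the conformal ranks then have $g_\tau\le0.8\,\varepsilon_\tau$.

Let $n_0=\infty$, let $n_1$ be the largest power of two not exceeding $N$, and let $n_{j+1}=n_j/2$. Set $\lambda_0=0$ and $\lambda_j=1/u_{n_j}$. Define $J$ by $n_J\le\tau<n_{J-1}$. Then $n_J>\tau/2$, so $\lambda_J\le2^{1/4}/u_\tau<0.476$.

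Let $\xi^{(j)}$ be the process of Lemma 2 with $(n',n,\lambda',\lambda)=(n_{j-1},n_j,\lambda_{j-1},\lambda_j)$. The expressions defining these processes telescope at $x=Q_\tau$, giving

$$e(Q_\tau-p-g_\tau+A_\tau)\le\tfrac12g_\tau+2^{1/4}\frac{|A_\tau|}{u_\tau}+\sum_{j\le J}\xi^{(j)}_{\tau\vee n_j}. \tag{9}$$

Since $1/(2(1-2^{-1/4}))<3.15$, Lemma 2 bounds the expectation of the sum by

$$\mathbb E\sum_{j\le J}3.15\,(1+\lambda_j^2)\,\varepsilon_{n_j}\le3.9\cdot\frac{2^{3/4}}{1-2^{-3/4}}\,\mathbb E\varepsilon_\tau\le16.2\,\mathbb E\varepsilon_\tau.$$

It remains to compare $\mathcal A=\mathbb E[|A_\tau|/u_\tau]$ with $\mathcal E=\mathbb E\varepsilon_\tau$. The weights $w_n=v^{-3/4}n^{1/4}$ decrease as samples are deleted, and

$$\mathrm{Var}(A_n\mid\mathcal F_{n+1})=\frac{G_{n+1}(p)(1-G_{n+1}(p))}{n^2}\le\frac{v+|A_{n+1}|}{n^2}.$$

Summing the increments of $w_nA_n^2$ gives

$$\mathbb E[w_\tau A_\tau^2]\le\frac{w_Nv}N+\sum_{n<N}\frac{w_n}{n^2}\,\mathbb E\big[\mathbb I\{\tau\le n\}(v+|A_{n+1}|)\big].$$

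Because $\{\tau\le n\}\in\mathcal F_{n+1}$ and $|A_n|$ is a submartingale, we may replace $|A_{n+1}|$ by $|A_\tau|$. Moreover,

$$N^{-3/4}+\sum_{n=\tau}^{N-1}n^{-7/4}\le\Big(\frac43+\frac1\tau\Big)\tau^{-3/4}\le\frac32\tau^{-3/4}.$$

Therefore

$$\mathbb E[w_\tau A_\tau^2]\le\tfrac32\,\mathbb E\big[(v+|A_\tau|)u_\tau^{-3}\big]\le\tfrac32(\mathcal E+0.16\,\mathcal A).$$

Since $w_n\varepsilon_n=u_n^{-2}$, Cauchy–Schwarz gives $\mathcal A^2\le\frac32\mathcal E(\mathcal E+0.16\,\mathcal A)$, so $\mathcal A\le1.4\,\mathcal E$. Taking expectations in Eq. (9) proves Eq. (8), as $16.2+1.4\cdot2^{1/4}<18$. $\square$

### A.3 Universal Lower Bound

We prove Theorem 2 first for randomized order statistics, and then reduce every calibrator to that case. All error terms are uniform over calibrators.

**Random ranks.** For $n\in\{m,N\}$, consider the threshold $U_{n:K_n}$, where $K_n\in\{1,\dots,n+1\}$ is independent of the data and deletions. Denote its coverage by $\mathrm{Cov}^\circ$. Put $i_0=\lfloor Np\rfloor$ and assume

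$$\mathbb E|K_N-i_0|\le(\beta+o(1))\sqrt{vN}. \tag{10}$$

Let $R_n$ be the rank of $U_{n:K_n}$ in the full pool, with $R_n=N+1$ if $K_n=n+1$. It is independent of the pool's order statistics. Given the pool, thinning from $N$ to $m$ lowers expected coverage by

$$\Delta=\sum_{i=1}^{N+1}c_i\,(U_{N:i}-U_{N:i-1}),\qquad c_i=\Pr(R_N\ge i)-\Pr(R_m\ge i).$$

The allocator computes $\Delta$ and $\Delta'$ for the two classes and thins the class with the larger value, breaking ties by a fair coin. By symmetry, each class has

$$\mathrm{Cov}^\circ(\tau)=\mathrm{Cov}^\circ(N)-\tfrac12\mathbb E\max\{\Delta,\Delta'\}=\frac{\mathrm{Cov}^\circ(m)+\mathrm{Cov}^\circ(N)}2-\tfrac14\mathbb E|\Delta-\Delta'|. \tag{11}$$

The spacings are uniform on a simplex, so $\Delta-\Delta'$ is symmetric and log-concave. Every such variable $X$ satisfies $\mathbb EX^2\le2(\mathbb E|X|)^2$ (Karlin et al., 1961). With $\bar c$ the average of the $c_i$, the Dirichlet variance formula gives

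$$\mathbb E|\Delta-\Delta'|\ge\sqrt{\mathrm{Var}\,\Delta}=\frac{\|c-\bar c\|_2}{\sqrt{(N+1)(N+2)}}.$$

**Bounding the coefficients.** Let $\ell=\lceil4\beta\sqrt{vN}\rceil$. Let $h_i$ equal $-1$ on $(i_0-\ell,i_0]$, $+1$ on $(i_0,i_0+\ell]$, and $0$ elsewhere. Then $\sum_ih_i=0$ and $\sum_{i\le j}h_i=\min\{|j-i_0|,\ell\}-\ell$. By Cauchy–Schwarz,

$$\sqrt{2\ell}\,\|c-\bar c\|_2\ge-\sum_ih_ic_i\ge\ell\Pr(|R_m-i_0|\ge\ell)-\mathbb E|K_N-i_0|.$$

For $k\le m$, the probability $\Pr(R_m=j\mid K_m=k)$ equals $m/N$ times the probability that exactly $k-1$ of the other $m-1$ survivors have rank below $j$. Put $\gamma=1/(1+64\beta^2)$. Uniformly over $|j-i_0|<\ell$, this hypergeometric count has variance $(1+o(1))v\gamma(1-\gamma)N$. By the local limit theorem, its largest atom is $(1+o(1))/\sqrt{2\pi v\gamma(1-\gamma)N}$. The case $K_m=m+1$ falls outside the window. Hence, for large $N$,

$$\Pr(|R_m-i_0|<\ell)\le\frac{(1+o(1))\,2\ell\gamma}{\sqrt{2\pi v\gamma(1-\gamma)N}}=\frac{1+o(1)}{\sqrt{2\pi}}<\frac12.$$

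With Eq. (10), this yields $\|c-\bar c\|_2\ge(1-o(1))\sqrt{\beta/8}\,u_N$. Consequently,

$$\tfrac14\mathbb E|\Delta-\Delta'|\ge(1-o(1))\sqrt{\beta/128}\;\varepsilon_N. \tag{12}$$

Since $\sqrt{128}<12$, this proves Eq. (3) for random ranks, with room for additional errors of order $1/N$. It also proves the claim about the conformal threshold, which satisfies Eq. (10) and has $\mathrm{Cov}(n)\le p+1/n$.

**Reduction to random ranks.** Fix disjoint intervals $I_1<I_2<\cdots$ in $[0,1]$. For an $n$-element set $\mathbf a\subset\mathbb N$, draw one score uniformly from each $I_a$ with $a\in\mathbf a$, independently. Let $\pi_n(\mathbf a)$ be the law of

$$K=1+\#\{\text{scores}\le T_n\}.$$

Partition the possible laws into finitely many cells of total-variation diameter at most $N^{-2}$. Ramsey's theorem states that any finite coloring of the $n$-subsets of an infinite set is constant on the $n$-subsets of some infinite subset. Apply it for $n=m$ and then for $n=N$. We obtain an infinite index set on which every $\pi_n(\mathbf a)$ is within $N^{-2}$ of a fixed law $\pi_n$. Let $F$ be the equal mixture of the uniform laws on $N^4$ of these intervals, and let $K_n\sim\pi_n$.

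The rounded value $\tilde U_i=\lceil N^4U_i\rceil/N^4$ records the interval of sample $i$. Use the allocator above with $\tilde U$ in place of $U$. Since $\Delta$ is a difference of two averages of order statistics, this changes Eq. (11) by $O(N^{-4})$.

A pool occupies distinct intervals except with probability at most $N^{-2}$. Condition on the rounded values of both pools, the coin and the deletions. The retained scores are then independent and uniform on their intervals. We can therefore couple $K$, with total failure probability at most $2N^{-2}$, to a variable whose conditional law is $\pi_\tau$. The same holds at each fixed size $n\in\{m,N\}$.

Now $U_{n:K-1}\le F(T_n)\le U_{n:K}$. The conditioning determines every order statistic to within $N^{-4}$, and a spacing at an independent rank has mean $1/(n+1)$. It follows that

$$\mathrm{Cov}(\tau)\le\mathrm{Cov}^\circ(\tau)+O(N^{-2}),\qquad \mathrm{Cov}(n)\ge\mathrm{Cov}^\circ(n)-O(N^{-1}),$$

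$$\mathbb E|U_{N:K_N}-p|\le\beta\sqrt{v/N}+O(N^{-1}).$$

By Jensen's inequality, the last bound also holds for $\mathbb E|K_N/(N+1)-p|$, which gives Eq. (10). Eqs. (11) and (12) now imply Eq. (3). $\square$

### A.4 Exact Worst-Case Loss

We prove Theorem 3. Put $\ell=\sqrt{vr}$. First consider one class and a rule whose deletion count $s=N-\tau$ satisfies $s\le b$ and $\mathbb Es\le r$. All estimates are uniform over such rules.

**Motion of the threshold.** Let $z=Q_N$ and $M_i=k_N-NG_{N-i}(z)$ for $0\le i\le b$. This martingale starts at zero and depends only on the ranks of the deleted samples, so it is independent of $\mathcal F_N$. Its increments are bounded by $2$. Their conditional variances are $(1+o(1))v$ uniformly, because $G_{N-i}(z)=p+O(b/N)$. Thus $X=M_s/\ell$ satisfies

$$\mathbb E[X\mid\mathcal F_N]=0,\qquad\mathbb EX^2\le1+o(1). \tag{13}$$

Write $Q_\tau=U_{N:k_N+R}$, so that $|R|\le b$. With anchor $z$, we have $NL_N(Q_\tau)=R$ and $|NL_\tau(Q_\tau)-M_s|\le4$. Apply Lemma 2 with both signs, $n'=N$, $n=N-b$, $\lambda'=0$ and $\lambda=\sqrt{b/(N\ell)}$. This gives

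$$\mathbb E|R-M_s|=O\Big(1+\lambda\ell+\frac b{\lambda N}\Big)=o(\sqrt\ell). \tag{14}$$

In particular, $\mathbb ER=o(\sqrt\ell)$, $\mathbb E|R|=O(\ell)$ and $\mathbb ER^2=O(b\ell)$.

**Brownian approximation of the gaps.** Represent $U_{N:j}=\Gamma_j/\Gamma_{N+1}$, where the $\Gamma_j$ are partial sums of i.i.d. unit exponentials. Put $\Sigma(j)=j-(\Gamma_{k_N+j}-\Gamma_{k_N})$, extended to a two-sided random walk on $\mathbb Z$. Then

$$Q_\tau-z=\frac{R-\Sigma(R)}{\Gamma_{N+1}}.$$

The steps of $\Sigma$ are centered, with unit variance and exponential tails. By Komlós et al. (1976), there is a coupling with a two-sided Brownian motion $B$ such that, for positive constants $c_1,c_2,c_3$ and all $n\ge1$, $x>0$,

$$\Pr\Big(\max_{|j|\le n}|\Sigma(j)-B(j)|>c_1\log n+x\Big)\le c_2e^{-c_3x}.$$

Set $W(x)=B(\ell x)/\sqrt\ell$. We sample these objects conditionally on the pool and include them in $\mathcal F_N$. The variables

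$$\Theta_1=\sup_j\frac{|\Sigma(j)-B(j)|}{(1+|j|)^{1/4}},\quad \Theta_2=\sup_{x\ne y}\frac{|W(x)-W(y)|}{|x-y|^{1/3}(1+|x|+|y|)^{1/3}},\quad \Theta_3=\sup_{j\ne0}\frac{|\Sigma(j)|}{|j|}$$

have finite moments of every order, not depending on $N$ or $r$. For $\Theta_1$ this follows from the coupling. For $\Theta_2$, sum over dyadic scales, using that the $1/3$-Hölder seminorm of $W$ on $[-2^k,2^k]$ scales as $2^{k/6}$. The claim for $\Theta_3$ follows from the other two, the second applied to $B$.

Since $\|N/\Gamma_{N+1}-1\|_4=O(N^{-1/2})$, Hölder's inequality and Eq. (14) give

$$\begin{aligned}
\mathbb E\big[|N/\Gamma_{N+1}-1|\,|R-\Sigma(R)|\big]&\le O(N^{-1/2})\,\|1+\Theta_3\|_4\,\|R\|_2=o(\sqrt\ell),\\
\mathbb E|\Sigma(R)-B(R)|&\le\|\Theta_1\|_{4/3}\,(1+\mathbb E|R|)^{1/4}=o(\sqrt\ell),\\
\mathbb E|W(R/\ell)-W(X)|&\le O(1)\,\|\Theta_2\|_3\,(\mathbb E|R/\ell-X|)^{1/3}=o(1).
\end{aligned}$$

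Together with $\mathbb Ez=p+O(1/N)$, these imply

$$\frac N{\sqrt\ell}\big(p-\mathrm{Cov}(\tau)\big)=\mathbb EW(X)+o(1). \tag{15}$$

We call the left side the normalized loss.

**Upper bound.** Let $\Phi_\lambda$ be the value at zero of the least concave majorant of $W(x)-\lambda x^2$. Brownian scaling gives $\mathbb E\Phi_\lambda=\zeta\lambda^{-1/3}$, where $\zeta=\mathbb E\Phi_1$. By Eq. (13) and Jensen's inequality given $\mathcal F_N$,

$$\mathbb EW(X)\le\zeta\lambda^{-1/3}+\lambda+o(1).$$

The minimum over $\lambda$ is $4\lambda_*$, attained at $\lambda_*=(\zeta/3)^{3/4}$. Under any allocator, a uniformly chosen class follows a deletion rule with $s\le b$ and $\mathbb Es=r$. Hence $\limsup N\mathcal L/\sqrt\ell\le4\lambda_*$.

**An optimal rule for one class.** Let $x_-\le0\le x_+$ be the nearest points at which $W(x)-\lambda_*x^2$ touches its concave majorant. They exist because this function is continuous and tends to $-\infty$ superlinearly. Given $W$, let $X_*$ have the mean-zero law on $\{x_-,x_+\}$. Then

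$$\mathbb E[W(X_*)-\lambda X_*^2\mid W]\le\Phi_\lambda\quad\text{for all }\lambda>0,$$

with equality at $\lambda_*$. Comparing $\lambda_*/2$ with $\lambda_*$ shows that $\mathbb EX_*^2<\infty$. Taking expectations and differentiating at the point of equality gives

$$\mathbb EX_*^2=\tfrac\zeta3\lambda_*^{-4/3}=1,\qquad\mathbb EW(X_*)=4\lambda_*.$$

Let $\sigma$ be the exit time from $(x_-,x_+)$ of a Brownian motion $Y$ independent of $W$. Given $W$, the variable $Y_\sigma$ has the law of $X_*$, so $\mathbb E\sigma=1$. Fix a small $\eta>0$. As $K\to\infty$, we have $Y_{\sigma\wedge K}\to Y_\sigma$ in $L^2$. Using $\Theta_2$, we can therefore fix $K$ with $\mathbb EW(Y_{\sigma\wedge K})\ge4\lambda_*-\eta$. Also $\mathbb E[\sigma\wedge K]<1$, because $\sigma$ is unbounded.

Delete one sample at a time until $M_i/\ell$ leaves $(x_-,x_+)$ or $i=\lfloor Kr\rfloor$. The increments of $M/\ell$ vanish uniformly, and its predictable variation at step $\lfloor rt\rfloor$ tends to $t$. By the martingale functional central limit theorem, $M_{\lfloor rt\rfloor}/\ell$ converges to $Y_t$ on $[0,K]$, independently of $W$. The truncated exit time is almost surely a continuous functional at Brownian paths. Thus

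$$(s/r,\,W(X))\Rightarrow(\sigma\wedge K,\,W(Y_{\sigma\wedge K})).$$

The bound $|W(X)|\le\Theta_2(1+|X|)^{2/3}$ and $\mathbb EX^2\le K+o(1)$ give uniform integrability. Eventually, therefore, $s\le b$ and $\mathbb Es\le r$, and by Eq. (15) the normalized loss is at least $4\lambda_*-2\eta$.

**Meeting the budget exactly.** Reserve $\lceil\eta C\rceil$ classes. Visit the others in order, and apply the rule whenever at least $Kr$ of the $rC$ deletions remain. Spread the leftover deletions evenly over the reserved classes. Each of these loses at most $r/\eta+1\le b$ samples.

If the rule were applied to every unreserved class, the total count would have mean at most $(1-\eta)rC$ and variance at most $CK^2r^2$. By Chebyshev's inequality, all of them are treated with probability $1-o(1)$. Whether a class is treated depends only on earlier classes. Reserved and untreated classes have sizes independent of their own data, so their coverage is at most $p+O(1/N)$. The average normalized loss is thus at least $(1-\eta)(4\lambda_*-2\eta)-o(1)$. Letting $\eta\to0$ matches the upper bound.

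**Evaluating the constant.** It remains to show that $\zeta=2\,\mathbb EZ^2$. Put $\Psi(\theta)=\max_x\{W(x)-x^2+2\theta x\}$, so that $\Phi_1=\min_\theta\Psi(\theta)$. The function $\Psi$ is convex. Its derivative is almost everywhere $2V(\theta)$, where the maximizer $V(\theta)$ has the law of $\theta+Z$ by stationarity of Brownian increments. Hence

$$\mathbb E[\Psi(0)-\Phi_1]=2\int_{-\infty}^0\mathbb E(\theta+Z)^+\,d\theta+2\int_0^\infty\mathbb E(\theta+Z)^-\,d\theta=\mathbb EZ^2.$$

The identity $\mathbb E\Psi(0)=3\,\mathbb EZ^2$ (Groeneboom, 2011; Janson, 2013) gives $\zeta=2\,\mathbb EZ^2$. Thus $4\lambda_*=\kappa$. $\square$

### A.5 Visible Orders and Exchangeable Data

We prove Proposition 4. In case (a), take $F$ continuous and choose the size with the smaller threshold. The coverage is

$$\mathbb E\min\{Q_m,Q_N\}=p-\tfrac12\mathbb E|Q_m-Q_N|+O(1/m).$$

Eq. (6) at a fixed size, with both signs, gives $\mathbb E|Q_n-p+A_n|=O(n^{-3/4})$. The difference $A_m-A_N$ is centered and asymptotically normal, with variance $v/(2m)$. Hence $\mathbb E|Q_m-Q_N|\sim\sqrt{v/(\pi m)}$, as required.

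In case (b), let the pool and test scores be a uniformly random arrangement of $N+1$ fixed distinct numbers. The pool then determines the test score. Keep the whole pool if the test score exceeds $\hat q_N$, and halve it otherwise. The test score is covered exactly when it lies below both $\hat q_N$ and $\hat q_m$. This event depends only on ranks, so it has the probability computed in case (a). $\square$

### A.6 Validity and Stability of DARC

We prove Theorem 5. For the quota variant, put $p'=p+2\varepsilon_m+2/m$. If $p'>1$, the threshold is infinite. Otherwise apply Eq. (7) at level $p'$. Since $p'\ge p\ge1/2$, we have $p'(1-p')\le v$, so the coverage is at least $p'-2\varepsilon_m-2/m=p$.

For the quota-free variant, $k_n^{\mathrm{free}}\le n$ holds exactly when $u_n^3\ge36p$. Let $n_*$ be the smallest such $n$. If $N<n_*$, the threshold is always infinite. Otherwise replace $\tau$ by $\tau\vee n_*$, which can only lower the coverage. Now $u_\tau^3\ge18>(5/2)^3$ and $g_\tau\ge36\varepsilon_\tau$. Eq. (8) gives

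$$\mathrm{Cov}(\tau)\ge p+\tfrac12\mathbb Eg_\tau-18\,\mathbb E\varepsilon_\tau\ge p.$$

At a fixed large size $n$, the corrected and conformal order statistics differ in $L^1$ by $|k_n^{\mathrm{free}}-k_n|/(n+1)=O(n^{-3/4})$. This proves the claim on excess coverage.

Finally, let $\psi=H\circ F^{-1}$. The disagreement between two independent calibrations is $\mathbb E|\psi(Q_n)-\psi(Q_n')|$. The function $\psi$ is bounded and Lipschitz near $p$. Each order statistic leaves a fixed neighborhood of $p$ with probability $O(1/n)$, by Chebyshev's inequality. The correction therefore changes the disagreement by $O(n^{-3/4})$. $\square$
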